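\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{CONVERGENCE AND CHAOS IN THE SCHMIDT--KALMAN FILTER FOR CONSTANT BIAS}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Schmidt--Kalman filter accounts for a constant bias without estimating
it. We show that its gain can be chaotic, and we locate a threshold for
convergence. Take a detectable and stabilizable time-invariant model, with an
invertible one-step map from bias to measurement and sufficiently small white
noise. Let $\tau$ be the zero-frequency delay of the all-pass part of the bias
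channel. If $\tau$ is less than one sample, the gain converges from every
initial covariance. If $\tau$ exceeds one sample and only one zero lies on or
outside the unit circle, the covariance recursion has positive topological
entropy. If the transition matrix is also invertible, the gain then fails to
converge for almost every initial covariance. For the $\alpha$--$\beta$ tracker
with period $T$, unknown acceleration $a$ and radar bias $b$, the small-noise
boundary between the two behaviors is $\Cov(a,b)=-\frac12T^2\Var(a)$. We also
give a convergence test that applies at any noise level, and a two-state model
whose gain obeys the quadratic map exactly.
\end{abstract}

\section{Introduction}

A radar tracker often carries no states for its biases. It carries only their
covariance and their correlation with the track error, and at each scan it
uses the gain that minimizes the error covariance. This is the
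Schmidt--Kalman, or reduced-state, filter. Fixed-gain trackers are designed by
solving its equations in steady state. For the Kalman filter, the same step is
justified by the convergence theorem for the Riccati equation. We ask whether
that theorem has a counterpart here.

The question becomes concrete when two designs are combined. Mookerjee and
Reifler \cite{MR} obtained a steady-state $\alpha$--$\beta$ filter for an
unknown acceleration. Serakos, Gray and Youssef \cite{SGY} obtained one for an
unknown measurement bias. They suggested that the two goals compete, and that
Bode's gain--phase relationship might measure the conflict. We find that a
filter asked to serve both goals may never settle. The deciding quantity is the
amount $\tau$ by which the delay of the bias channel exceeds the delay given by
Bode's relationship.

Theorem \ref{test} is a sufficient condition for global convergence, for any
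noise level and any number of biases. Theorems \ref{conv} and \ref{chaos} treat
small noise, when the one-step map from bias to measurement is invertible. They
give convergence for $\tau<1$, and chaos for $\tau>1$ when there is a single
zero on or outside the unit circle. All three assume detectability and
stabilizability. Theorem \ref{ab} classifies the combined $\alpha$--$\beta$
tracker at small noise, apart from one boundary value of the covariance between
acceleration and bias. It also shows that the constant in the condition
$\tau<1$ cannot be increased.

\section{The Reduced-State Filter and Its Delay}

The filter is due to Schmidt \cite{Schmidt}; see also Jazwinski \cite{Jaz}. It
is applied to residual radar bias in \cite{Nov} and \cite{Paf}. The papers
\cite{MR} and \cite{SGY} derive it for an input bias and a measurement bias
respectively, and solve its fixed-point equations for a two-state tracker.
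Other one-step optimal filters of reduced order are studied in \cite{CKB} and
\cite{Aalto}. We know of no published global convergence theorem for the
Schmidt--Kalman recursion with observable constant biases, and of no published
example in which it is chaotic.

We allow the bias to enter both equations:
\begin{equation}
x(k+1)=\Phi x(k)+\Gamma\lambda+m(k),\qquad
z(k)=Hx(k)+W\lambda+n(k).  \label{model}
\end{equation}
The noises are white and have zero mean. They are uncorrelated with each other,
with $\lambda$ and with the initial error. A prime denotes transpose, and
$\preceq$ is the positive semidefinite order. The notation is as follows.

\begin{center}
\begin{tabular}{||l|l||}
\hline\hline
$\lambda$ & Constant bias in $\mathbb{R}^p$, zero mean, covariance $\Lambda\succ0$ \\ \hline
$\eps Q$ & Covariance of $m(k)$, with $Q\succeq0$ \\ \hline
$\eps N$ & Covariance of $n(k)$, with $N\succ0$ \\ \hline
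$\eps$ & Noise level, positive unless stated otherwise \\ \hline
$e$ & Filtered error $x(k)-\widehat x(k|k)$ \\ \hline
$\Sigma$ & Joint covariance of $(e,\lambda)$ \\ \hline\hline
\end{tabular}
\end{center}

The filter is $\widehat x(k+1|k+1)=\Phi\widehat x(k|k)+K\nu$, with residual
$\nu=z(k+1)-H\Phi\widehat x(k|k)$. One step takes the error $e$ to $e^+$, where
\begin{equation}
\begin{gathered}
e^-=\Phi e+\Gamma\lambda+m,\qquad \nu=He^-+W\lambda+n,\\
e^+=e^--K\nu,\qquad K=\Cov(e^-,\nu)\Cov(\nu)^{-1}.
\end{gathered}  \label{step}
\end{equation}
For $\Gamma=0$ this is the gain of \cite[Section 3.1]{SGY} with an additive
bias. Let $\Pi$ be the operator that subtracts from a random variable its
orthogonal projection on the components of $\nu$. It acts on vectors
componentwise, and $e^+=\Pi e^-$.

Put
\begin{equation*}
A=\begin{bmatrix}\Phi&\Gamma\\0&I\end{bmatrix},\qquad
H_a=\begin{bmatrix}H&W\end{bmatrix},\qquad
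J=\begin{bmatrix}0\\I\end{bmatrix}.
\end{equation*}
For any $\Sigma\succeq0$, the covariance of $(\Pi e^-,\Pi\lambda)$ is the Kalman
update
\begin{equation*}
R_\eps(\Sigma)=\Sigma^--\Sigma^-H_a'(H_a\Sigma^-H_a'+\eps N)^{-1}H_a\Sigma^-,
\end{equation*}
where $\Sigma^-=A\Sigma A'+\diag(\eps Q,0)$. Since
$\Cov(\Pi e^-,\lambda)=\Cov(\Pi e^-,\Pi\lambda)$, the reduced-state recursion is
\begin{equation}
\Sigma_{k+1}=F_\eps(\Sigma_k)=R_\eps(\Sigma_k)+J\Delta_kJ',\qquad
\Delta_k=\Lambda-J'R_\eps(\Sigma_k)J,  \label{rec}
\end{equation}
and $0\preceq\Delta_k\preceq\Lambda$. This form, a Kalman update followed by a
correction of the bias block, is known; see \cite{ZD}. We write
$K_{k+1}=K_\eps(\Sigma_k)$ for the gain.

We call $\Sigma$ \emph{admissible} if $\Sigma\succeq0$ and $J'\Sigma J=\Lambda$.
``Almost every'' refers to Lebesgue measure on the symmetric matrices with
$J'\Sigma J=\Lambda$.

\subsection{Problem Statement}

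We want to know whether $\Sigma_k$ and $K_k$ converge. Two assumptions are used.

\begin{enumerate}
\item[(A)] $(A,H_a)$ is detectable and $(\Phi,[\,Q\;\;\Gamma\,])$ is
stabilizable.
\item[(B)] The one-step map from bias to measurement, $C=H\Gamma+W$, is square
and invertible.
\end{enumerate}

Under (B), put $G=C^{-1}H\Phi$ and $\Phi_0=\Phi-\Gamma G$. We call the
eigenvalues of $\Phi_0$ the \emph{zeros} of the model. They are the invariant
zeros of the bias channel $W+zH(zI-\Phi)^{-1}\Gamma$. Under (A) and (B), $1$ is
not a zero. Indeed, if $\Phi_0x=x$, then $(x,-Gx)$ is fixed by $A$ and
annihilated by $H_a$, so $x=0$. Counting zeros with multiplicity, define
\begin{equation}
\tau=\sum_{|\zeta|>1}\frac{|\zeta|^2-1}{|\zeta-1|^2}
=\sum_{|\zeta|>1}\re\frac{\zeta+1}{\zeta-1}.  \label{tau}
\end{equation}
This is the group delay at zero frequency, in samples, of the all-pass factor
formed from the zeros outside the unit circle. That factor carries the phase
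which the gain--phase relationship does not account for.

The zeros enter the recursion as follows. Let $\widetilde n=C^{-1}(Hm+n)$ and
$\widetilde m=m-\Gamma\widetilde n$. Then (\ref{step}) gives
\begin{equation}
y=C^{-1}\nu=\lambda+Ge+\widetilde n,\qquad
e^-=\Phi_0e+\Gamma y+\widetilde m.  \label{nf1}
\end{equation}
Since $\Pi y=0$,
\begin{equation}
e^+=\Pi(\Phi_0e+\widetilde m),\qquad \Pi\lambda=-\Pi(Ge+\widetilde n).
\label{nf2}
\end{equation}

\section{Convergence of the Gain}

Equation (\ref{rec}) is the Kalman recursion for a bias that drifts with
covariance $\Delta_k$ per step, with $\Delta_k$ chosen by negative feedback. We
bound $\Delta_k$ alternately from above and below, in the manner of the
small-gain theorem of Angeli and Sontag \cite{AS} for monotone systems. We then
evaluate the resulting condition at small noise. Sums like (\ref{tau}) are
familiar there as limits on tracking and filtering performance; see \cite{QD}
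and \cite{BSMK}. We derive the version that we need.

\subsection{Convergence - General Case}

Assume (A), and fix $\Delta\succ0$. The recursion
\begin{equation}
\Sigma\longmapsto R_\eps(\Sigma)+J\Delta J'  \label{frozen}
\end{equation}
is a time-invariant Kalman recursion for $\Sigma^-$, with process noise
$\diag(\eps Q,0)+AJ\Delta J'A'$. A left eigenvector of $A$ with nonzero
eigenvalue that annihilates this noise has the form $(w,0)$, with $w\Gamma=0$
and $wQ=0$. So (A) gives stabilizability as well as detectability. By
\cite[Section 4.4]{AM}, the iterates of (\ref{frozen}) converge from every
$\Sigma\succeq0$ to one limit $\overline\Sigma(\Delta)$. Let
\begin{equation*}
V_\eps(\Delta)=J'R_\eps\big(\overline\Sigma(\Delta)\big)J .
\end{equation*}
This is the steady-state error covariance with which a full-order Kalman filter
would track the drifting bias.

The matrix $R_\eps(\Sigma)$ is the least, over all gains, of error covariances
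that are linear and increasing in $(\Sigma,\eps)$. Hence it increases with
$\Sigma$ and $\eps$, and $R_\eps(c\Sigma)\preceq cR_\eps(\Sigma)$ for $c\ge1$.
Iterating (\ref{frozen}) from zero, we see that $\overline\Sigma$ and $V_\eps$
increase with $\Delta$ and $\eps$, and that
\begin{equation}
\overline\Sigma(c\Delta)\preceq c\,\overline\Sigma(\Delta),\qquad
V_\eps(c\Delta)\preceq cV_\eps(\Delta)\qquad(c\ge1).  \label{sub}
\end{equation}
In particular, both are continuous on $\Delta\succ0$.

\begin{theorem}\label{test}
Assume (A). Suppose that $V_\eps(\Lambda)\prec\Lambda$, and that
\begin{equation}
V_\eps(\Delta)\prec\Delta\quad\text{whenever}\quad
\Lambda-V_\eps(\Lambda)\preceq\Delta\preceq\Lambda .  \label{cond}
\end{equation}
Then $\Sigma_k$ and $K_k$ converge to limits independent of the admissible
$\Sigma_0$, uniformly for $\Sigma_0$ in bounded sets. The hypotheses on $V_\eps$
hold if $V_\eps(\Lambda)\prec\Lambda/2$.
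\end{theorem}

\begin{proof}
Write $V=V_\eps$. Define
\begin{equation*}
U_0=\Lambda,\qquad L_j=\Lambda-V(U_j),\qquad U_{j+1}=\Lambda-V(L_j).
\end{equation*}
Monotonicity gives $0\prec L_0\preceq L_1\preceq\dots\preceq U_1\preceq U_0$. The
limits $L\preceq U$ satisfy $U-L=V(U)-V(L)$. By (\ref{cond}),
$V(L)\preceq\theta L$ for some $\theta<1$. Let $c\ge1$ be the least number with
$U\preceq cL$. By (\ref{sub}),
\begin{equation*}
U-L\preceq(c-1)V(L)\preceq(c-1)\theta L .
\end{equation*}
Hence $c-1\le\theta(c-1)$. So $c=1$ and $U=L$.

Call $X\succ0$ an \emph{eventual upper bound} if, for each $c>1$,
$\Delta_k\preceq cX$ for all large $k$. Define an eventual lower bound in the same
way by $\Delta_k\succeq X/c$. Clearly $U_0$ is an eventual upper bound.

Suppose $U_j$ is one. From some time on, $\Sigma_k$ lies below a solution of
(\ref{frozen}) with $\Delta=cU_j$. Therefore
\begin{equation*}
\Delta_k\succeq\Lambda-V(cU_j)-o(1)I\succeq L_j-(c-1)V(U_j)-o(1)I .
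\end{equation*}
Since $c>1$ is arbitrary and $L_j\succ0$, $L_j$ is an eventual lower bound. Then
from some time on, $\Sigma_k$ lies above the solution of (\ref{frozen}) with
$\Delta=L_j/c$ that starts from zero. This gives
$\Delta_k\preceq\Lambda-V(L_j)/c+o(1)I$, so $U_{j+1}$ is an eventual upper bound.

By induction $\Delta_k\to L$. The same two comparisons now give
$\Sigma_k\to\overline\Sigma(L)$, and the gain converges by continuity. If
$\Sigma_0$ ranges over a bounded set, so does $\Sigma_k$ at each fixed $k$. Each
upper comparison can then be started from one common matrix, which gives
uniformity.

Finally, if $V(\Lambda)\prec\Lambda/2$, then
$V(\Delta)\preceq V(\Lambda)\prec\Lambda-V(\Lambda)\preceq\Delta$ throughout the
range in (\ref{cond}).
\end{proof}

\subsection{Convergence - Small-Noise Case}

\begin{theorem}\label{conv}
Assume (A), (B) and $\tau<1$. Then the conclusion of Theorem \ref{test} holds for
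all sufficiently small $\eps>0$.
\end{theorem}

\begin{proof}
We first show that, for each $\Delta\succ0$,
\begin{equation}
\lim_{\eps\downarrow0}\tr\big(\Delta^{-1}V_\eps(\Delta)\big)\le\tau .
\label{trace}
\end{equation}
As $\eps\downarrow0$, the matrix $R_\eps(\overline\Sigma(\Delta))$ decreases to
some $Y\succeq0$. Because $H_aAJ=C$, the residual covariance stays above
$C\Delta C'\succ0$. So we may pass to the limit and obtain
$Y=R_0(Y+J\Delta J')$.

Apply (\ref{nf2}) without noise to a pair $(e,\lambda)$ of covariance
$Y+J\Delta J'$, and put $X=\Cov(\Pi e)$. Then $Y$ is the covariance of
$(\Phi_0\Pi e,-G\Pi e)$. We may therefore represent the pair as
\begin{equation*}
e=\Phi_0\xi,\qquad\lambda=-G\xi+\eta,
\end{equation*}
where $\xi$ and $\eta$ are uncorrelated, with covariances $X$ and $\Delta$. This
gives
\begin{equation*}
y=G(\Phi_0-I)\xi+\eta,\qquad X=\Phi_0\Cov(\Pi\xi)\Phi_0',\qquad J'YJ=GXG'.
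\end{equation*}
If $X=0$, (\ref{trace}) is clear. Otherwise, $\Cov(\Pi\xi)$ has the same range as
$X$, because $\Delta\succ0$. So $\Phi_0$ maps that range onto itself. In an
orthonormal basis of the range, let $Z$, $G_1$ and $X_1$ be the restrictions of
$\Phi_0$, $G$ and $X$. The information form of the update reads
\begin{equation*}
Z'X_1^{-1}Z=X_1^{-1}+(Z-I)'G_1'\Delta^{-1}G_1(Z-I).
\end{equation*}
Put $B=(Z-I)^{-1}$, so that $ZB=I+B$. Multiplying by $B'$ on the left and $B$ on
the right,
\begin{equation*}
G_1'\Delta^{-1}G_1=X_1^{-1}+B'X_1^{-1}+X_1^{-1}B .
\end{equation*}
Hence
\begin{equation*}
\tr(\Delta^{-1}J'YJ)=\tr(I+2B)=\sum_\zeta\re\frac{\zeta+1}{\zeta-1},
\end{equation*}
where the sum runs over the eigenvalues of $Z$. These are among the zeros, and a
term is positive only when $|\zeta|>1$. This proves (\ref{trace}).

Choose $\theta\in(\tau,1)$. The functions $\tr(\Delta^{-1}V_\eps(\Delta))$ are
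continuous on the compact set $(1-\theta)\Lambda\preceq\Delta\preceq\Lambda$, and
they decrease as $\eps\downarrow0$. By (\ref{trace}) and compactness, they are
below $\theta$ on the whole set for small $\eps$. There
$V_\eps(\Delta)\preceq\theta\Delta$. In particular
$\Lambda-V_\eps(\Lambda)\succeq(1-\theta)\Lambda$, and Theorem \ref{test} applies.
\end{proof}

\section{Chaotic Gains}

We now take $\tau>1$, and suppose that exactly one zero $\zeta$, counted with
multiplicity, lies on or outside the unit circle. Then $\zeta$ is real and
$\tau=(\zeta+1)/(\zeta-1)$, so $\zeta>1$. We show that the recursion is close to a
map that folds an interval onto itself. The passage from such a map to a
perturbation in higher dimension follows the covering idea of Misiurewicz and
Zgliczy\'nski \cite{MZ}. We give a direct argument, since our orbits must remain
positive semidefinite.

\begin{theorem}\label{chaos}
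Assume (A), (B) and $\tau>1$, with exactly one zero on or outside the unit
circle.
\begin{enumerate}
\item[(i)] Let $h<\log2$. For all sufficiently small $\eps>0$, $F_\eps$ maps some
compact set of admissible matrices into itself with topological entropy greater
than $h$. This set contains infinitely many periodic orbits.
\item[(ii)] Suppose also that $\Phi$ is invertible. There is $\gamma>0$ such that,
for all sufficiently small $\eps>0$ and almost every admissible $\Sigma_0$, the
set of limit points of $K_k$ has diameter at least $\gamma$.
\end{enumerate}
\end{theorem}

The proof occupies this section. Rescaling $\lambda$ changes neither the zeros
nor the gains, so we take $\Lambda=I$.

\subsection{The Noise-Free Recursion}

Let $\Phi_0v=\zeta v$ with $v\ne0$. If $Gv$ were zero, $(v,0)$ would be an
unobservable eigenvector of $A$ with eigenvalue $\zeta$, contrary to (A). So we
may scale $v$ to make $u=Gv$ a unit vector. Write
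\begin{equation*}
e=v\xi+e_s,\qquad\lambda_1=u'\lambda,
\end{equation*}
where $\xi$ is scalar and $e_s$ lies in the stable invariant subspace of $\Phi_0$.
For $P\in[0,1]$, let $\Sigma^\circ(P)$ be the admissible matrix for which
\begin{equation*}
e_s=0,\qquad\Var(\xi)=\zeta^2P,\qquad\Cov(\xi,\lambda)=-\zeta Pu'.
\end{equation*}
These matrices form a line segment.

Take $\Sigma=\Sigma^\circ(P)$ and $\eps=0$. Then $y=\lambda+u\xi$. The components
of $y$ orthogonal to $u$ have identity covariance, and they are uncorrelated with
$\xi$ and $\lambda_1$. The remaining component $\lambda_1+\xi$ has variance
\begin{equation*}
\omega(P)=1-2\zeta P+\zeta^2P=1-P+(\zeta-1)^2P>0,
\end{equation*}
and its covariance with $\lambda_1$ is $1-\zeta P$. So $\Pi\lambda_1$ has variance
\begin{equation}
f(P)=1-\frac{(1-\zeta P)^2}{\omega(P)}=\frac{\zeta^2P(1-P)}{\omega(P)} .
\label{f}
\end{equation}
By (\ref{nf2}), $e^+=-\zeta v\,\Pi\lambda_1$ and $\Pi\lambda=u\,\Pi\lambda_1$.
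Together with (\ref{nf1}), this gives
\begin{gather}
F_0(\Sigma^\circ(P))=\Sigma^\circ(f(P)),  \label{seg}\\
K_0(\Sigma^\circ(P))=\Big(\Gamma+\zeta^2(\zeta-1)\frac{P}{\omega(P)}\,vu'\Big)C^{-1}.
\label{gain}
\end{gather}
The residual covariance is nonsingular on the segment. Hence $F_\eps(\Sigma)$ and
$K_\eps(\Sigma)$ are smooth in $(\eps,\Sigma)$ for $\eps$ near zero and $\Sigma$
near the segment.

We have $f(0)=f(1)=0$ and $f(1/\zeta)=1$, and $f$ takes no value more than twice.
So $f$ maps each of $[0,1/\zeta]$ and $[1/\zeta,1]$ monotonically onto $[0,1]$. Its
fixed points are $0$ and $P_*=(\zeta+1)/(2\zeta)$, and both repel:
\begin{equation}
f'(0)=\zeta^2,\qquad f'(P_*)=-1-2/\zeta .  \label{repel}
\end{equation}
Although it is not needed for Theorem \ref{chaos}, the statistics of the
noise-free recursion can be found exactly.

\begin{proposition}\label{stat}
For almost every starting point, the orbit of $f$ has the limiting density
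$1/(\pi\sqrt{P(1-P)})$ and the Lyapunov exponent
$\log(1+2\sqrt{\zeta-1}/\zeta)$.
\end{proposition}

\begin{proof}
Put $c=2/\zeta-1\in(-1,1)$ and $\psi(w)=w(w+c)/(1+cw)$. For $|w|=1$ and
$P=(1-\re w)/2$, we have $\psi(w)=(w+c)/(\overline w+c)$, so
\begin{equation*}
\frac{1-\re\psi(w)}2=\frac{(\im w)^2}{|w+c|^2}=f(P).
\end{equation*}
A finite Blaschke product of degree at least two that fixes the origin preserves
arc length measure on the circle and is ergodic \cite{Martin}. This gives the
density. Since $\psi'(w)=(cw^2+2w+c)/(1+cw)^2$, Jensen's formula shows that the
mean of $\log|\psi'|$ is $\log(1+\sqrt{1-c^2})$, which is the stated value. The
change of variable does not alter the exponent, because $\log|\im w|$ is
integrable.
\end{proof}

\subsection{A Trapping Set}

Choose a Euclidean norm on the stable subspace in which $\Phi_0$ has norm
$\vartheta<1$. Let $\|e_s\|$ be the root mean square of that norm. The projection
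$\Pi$ commutes with constant matrices and does not increase root mean squares.
By (\ref{nf2}),
\begin{equation*}
\|e_s^+\|\le\vartheta\|e_s\|+c_0\sqrt\eps
\end{equation*}
for a constant $c_0>0$. Let $\mathcal K$ be the set of admissible matrices with
$\|e_s\|\le2c_0\sqrt\eps/(1-\vartheta)$. It is closed and convex, since
$\|e_s\|^2$ is linear in $\Sigma$. It is mapped into itself, and every bounded set
of admissible matrices enters it in finitely many steps.

For $\Sigma\in\mathcal K$, (\ref{nf2}) gives $\Pi\lambda=-u\Pi\xi+O(\sqrt\eps)$ and
$\xi^+=\zeta\Pi\xi+O(\sqrt\eps)$ in root mean square. Therefore
\begin{equation*}
\xi^+=-\zeta\,\Pi\lambda_1+O(\sqrt\eps),\qquad
\Pi\lambda=u\,\Pi\lambda_1+O(\sqrt\eps).
\end{equation*}
Put $P=\Var(\Pi\lambda_1)\in[0,1]$. Since
$\Cov(\xi^+,\lambda)=\Cov(\xi^+,\Pi\lambda)$, the matrix $F_\eps(\Sigma)$ lies
within $c_1\sqrt\eps$ of $\Sigma^\circ(P)$. The constant $c_1$ is independent of
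$\Sigma\in\mathcal K$ and of $\eps\le1$.

Let $\mathcal Y$ be the set of points of $\mathcal K$ within $c_1\sqrt\eps$ of the
segment. It is compact and convex, and it contains the segment. It is mapped into
itself, and every bounded set of admissible matrices enters it in finitely many
steps.

Define the linear coordinate $\ell(\Sigma)=-\Cov(\xi,\lambda_1)/\zeta$, so that
$\ell(\Sigma^\circ(P))=P$. By (\ref{seg}) and smoothness, for each fixed $r$,
\begin{equation}
\ell(F_\eps^r(\Sigma))=f^r(\ell(\Sigma))+O(\sqrt\eps)
\qquad(\Sigma\in\mathcal Y,\ 0\le\ell(\Sigma)\le1).  \label{pseudo}
\end{equation}

\subsection{Periodic Orbits and Entropy}

Fix $r\ge2$ with $r^{-1}\log(2^r-2)>h$. The map $f^r$ has $2^r$ monotone branches,
each onto $[0,1]$. Discard the first and the last. The domains of the other
$M=2^r-2$ branches lie in $[2\delta,1-2\delta]$ for some $\delta>0$. In each of
these domains, keep the part that is mapped onto $[\delta,1-\delta]$. This gives
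$M$ disjoint closed intervals. Take $\eps$ so small that the error in
(\ref{pseudo}) is less than $\delta/2$.

We need a way to change $\ell$ without leaving $\mathcal Y$. For
$\Sigma\in\mathcal Y$ and $0<t<1$, move in a straight line from $\Sigma$ toward
$\Sigma^\circ(0)$ if $\ell(\Sigma)\ge t$, and toward $\Sigma^\circ(1)$ otherwise.
Let $\sigma(\Sigma,t)$ be the point at which $\ell=t$. The map $\sigma$ is
continuous, takes values in $\mathcal Y$, and satisfies $\sigma(\Sigma,t)=\Sigma$
when $\ell(\Sigma)=t$.

Let $I_1,\dots,I_q$ be any list of our intervals, with indices taken modulo $q$.
Let $s_i=1$ if $f^r$ increases on $I_i$, and $s_i=-1$ otherwise. Consider the
tuples $(X_1,\dots,X_q)$ with $X_i\in\mathcal Y$ and $\ell(X_i)\in I_i$. They form a
nonempty compact convex set. Put
\begin{equation*}
d_i=\ell(F_\eps^r(X_i))-\ell(X_{i+1}),
\end{equation*}
and let $t_i$ be the point of $I_i$ nearest to $\ell(X_i)-s_id_i$. By Brouwer's
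theorem, the continuous map
\begin{equation*}
(X_i)_i\longmapsto\big(\sigma(F_\eps^r(X_{i-1}),t_i)\big)_i
\end{equation*}
has a fixed point. At this point $t_i=\ell(X_i)$ for every $i$.

If $\ell(X_i)$ were the right endpoint of $I_i$, then (\ref{pseudo}) and
$I_{i+1}\subset[2\delta,1-2\delta]$ would give $s_id_i>0$, and so $t_i<\ell(X_i)$.
The left endpoint is excluded in the same way. Thus $\ell(X_i)$ is interior to
$I_i$, which forces $d_i=0$. It follows that $\sigma$ moves nothing, and
$F_\eps^r(X_i)=X_{i+1}$ for every $i$.

So each of the $M^q$ lists is followed by a periodic orbit of $F_\eps^r$ in
$\mathcal Y$. For two different lists, the values of $\ell$ differ at some step by
at least the smallest gap between the intervals. Hence $F_\eps^r$ has entropy at
least $\log M$ on $\mathcal Y$, and $F_\eps$ has entropy at least
$r^{-1}\log M>h$. This proves (i).

\subsection{Almost Every Initial Covariance}\label{ae}

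First we show that few orbits stay near a fixed point of $f$. Let
$\overline P\in\{0,P_*\}$, and let $\mathcal D$ be the derivative of $F_0$ at
$\Sigma^\circ(\overline P)$. Split the tangent space into the invariant subspace
$E_u$ for the eigenvalues of $\mathcal D$ of modulus greater than one, and the
complementary invariant subspace $E_c$. By (\ref{seg}) and (\ref{repel}),
$E_u\ne0$. Choose norms in which $\mathcal D$ expands $E_u$ by at least $\rho_u$
and $E_c$ by at most $\rho_c$, where $1<\rho_c<\rho_u$. Use their maximum on
$E_u\oplus E_c$.

There is a closed ball about $\Sigma^\circ(\overline P)$, independent of $\eps$, on
which $F_\eps-\mathcal D$ has Lipschitz constant less than $(\rho_u-\rho_c)/2$ for
all small $\eps$. Suppose that the difference $w$ of two points of the ball has
$|w_u|\ge|w_c|$. Then the difference $w^+$ of their images satisfies
\begin{equation*}
|w_u^+|\ge\tfrac12(\rho_u+\rho_c)|w_u|\ge|w_c^+| .
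\end{equation*}
So two distinct points on one translate of $E_u$ cannot both stay in the ball
forever. The points that stay forever form a closed set, which has measure zero
by Fubini's theorem.

Next we show that $F_\eps$ pulls null sets back to null sets. Write $S=\Cov(e)$
and $D=\Cov(e,\lambda)$. Since $\Phi$ is invertible, the time update is an affine
bijection of the space of pairs $(S,D)$. The measurement update is a rational
map. With $\Omega=WW'+\eps N$, its derivative at $(0,0)$ is
\begin{equation*}
(S,D)\longmapsto\big(S,\;D(I-W'\Omega^{-1}W)-SH'\Omega^{-1}W\big).
\end{equation*}
This is invertible because $I-W'\Omega^{-1}W\succ0$. So the Jacobian determinant
of $F_\eps$ is a nonzero rational function, and $F_\eps$ is a local diffeomorphism
off a null set. This proves the claim. Consequently, the initial covariances whose
orbits eventually stay in one of the two balls form a null set.

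Finally, let $\mathcal L$ be the set of limit points of an orbit. It is compactand $F_\eps(\mathcal L)=\mathcal L$, so $\mathcal L\subset\mathcal Y$. Suppose that
$K_\eps(\mathcal L)$, which is the set of limit points of the gain, has diameter
less than $\gamma$. Each point of $\mathcal L$ is within $O(\sqrt\eps)$ of some
$\Sigma^\circ(P)$. The function $P/\omega(P)$ in (\ref{gain}) has derivative
$\omega(P)^{-2}$, so these values of $P$ differ from one another by
$O(\gamma+\sqrt\eps)$. By invariance, $f(P)-P=O(\gamma+\sqrt\eps)$ for each of
them. If $\gamma$ and $\eps$ are small enough, $\mathcal L$ therefore lies in the
interior of one of the two balls, and the orbit eventually stays there. This
happens only for a null set of $\Sigma_0$, which proves (ii). \qed

\section{The $\alpha$--$\beta$ Filter With Both Design Goals}

We combine the models of \cite{MR} and \cite{SGY}:
\begin{equation}
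\begin{gathered}
x(k+1)=\begin{bmatrix}1&T\\0&1\end{bmatrix}x(k)
+\begin{bmatrix}T^2/2\\T\end{bmatrix}a+m(k),\\
z(k)=\begin{bmatrix}1&0\end{bmatrix}x(k)+b+n(k).
\end{gathered}  \label{tracker}
\end{equation}
The gain is $K=(\alpha,\beta/T)'$. As in \cite{SGY}, the velocity receives process
noise, so that $Q_{22}>0$. The bias vector is $(a,b)$, or $a$ alone if $b$ is a
multiple of $a$. Assume $\Var(a)>0$ and put
\begin{equation*}
\kappa=\frac{\Cov(a,b)}{T^2\Var(a)} .
\end{equation*}
A negative $\kappa$ describes a measurement that lags an accelerating target. For
example, a servo with acceleration constant $K_a$ contributes the steady lag
$-a/K_a$ to $b$. If the rest of $b$ is uncorrelated with $a$, then
$\kappa=-1/(K_aT^2)$.

\subsection{The Threshold}

\begin{theorem}\label{ab}
Consider (\ref{tracker}) with $T$, $N$, $Q_{22}$ and $\Var(a)$ positive.
\begin{enumerate}
\item[(i)] If $\kappa>-1/2$, then for all sufficiently small $\eps>0$ the gains
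$(\alpha_k,\beta_k)$ converge to one limit from every admissible initial
covariance.
\item[(ii)] If $\kappa<-1/2$, both conclusions of Theorem \ref{chaos} hold.
\end{enumerate}
\end{theorem}

\begin{proof}
Rescale time so that $T=1$, and write $b=\kappa a+b_0$ with $b_0$ uncorrelated
with $a$.

Suppose first that $b_0=0$. We call this the reduced model. It has the single bias
$a$, with $\Gamma=(1/2,1)'$ and $W=\kappa$. The only eigenvector of $A$ is
$(1,0,0)'$, which is observed, and $(\Phi,Q)$ is controllable. So (A) holds. Also
$C=\kappa+1/2$, so (B) holds. The characteristic equation of $\Phi_0$ is
\begin{equation*}
\kappa(\zeta-1)^2+\tfrac12\zeta(\zeta+1)=0 .
\end{equation*}
With $s=(\zeta+1)/(\zeta-1)$, it becomes $s^2+s+4\kappa=0$. The sign of $\re s$ is
that of $|\zeta|-1$. One root always has negative real part, and
\begin{equation}
\tau=\begin{cases}0,&\kappa\ge0,\\[2pt]
\frac12\big(\sqrt{1-16\kappa}-1\big),&\kappa<0.\end{cases}  \label{taukappa}
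\end{equation}
Thus $\tau<1$ for $\kappa>-1/2$, and $\tau>1$ for $\kappa<-1/2$. Theorems \ref{conv}
and \ref{chaos} give the result.

Now let $\Var(b_0)>0$. Put $j=(1,0)'$ and $d=\Cov(e,b_0)/\Var(b_0)+j$. Since
$\Phi j=j$ and $Hj=1$, (\ref{step}) gives
\begin{equation*}
d_{k+1}=(I-K_{k+1}H)\Phi d_k .
\end{equation*}
So the affine subspace $d=0$ is invariant. On it, $e=\widetilde e-jb_0$ with
$\widetilde e$ uncorrelated with $b_0$, and $b_0$ cancels from the residual. The gain
and the covariance of $(\widetilde e,a)$ then follow the reduced model exactly. This
transfers conclusion (i) of Theorem \ref{chaos}.

By Lemma \ref{stable} of the Appendix, every orbit is bounded and $d_k\to0$. Its set
$\mathcal L$ of limit points is therefore a compact subset of $d=0$, and
$F_\eps(\mathcal L)=\mathcal L$.

If $\kappa>-1/2$, the reduced model converges uniformly on bounded sets. So
$\mathcal L$ consists of its steady state alone.

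If $\kappa<-1/2$, then $\mathcal L$ lies in the trapping set $\mathcal Y$ of the
reduced model. The residual variance is positive on the segment, so the full
recursion is smooth near it. The segment is invariant for $\eps=0$, so the
derivatives at its two fixed points still have the eigenvalues (\ref{repel}). The
proof that null sets pull back to null sets used neither (A) nor (B). Hence the
argument of Section \ref{ae} applies in the full space, and gives conclusion (ii)
of Theorem \ref{chaos}.
\end{proof}

By (\ref{taukappa}), every $\tau>1$ occurs for a chaotic tracker. So the constant
in Theorem \ref{conv} is the best possible. The convergent range contains
$\kappa=0$, which covers an acceleration alone and also an acceleration
uncorrelated with the radar bias.

When there is no acceleration at all, the same reduction leaves the ordinary
Kalman recursion. So the filter of \cite{SGY} reaches its steady state at every
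positive noise level. This also explains why the bias variance cancels from the
relationship between $\alpha$ and $\beta$ found there.

\subsection{Numerical Examples}

\subsubsection{A Tracker That Follows the Logistic Map}

Take $T=1$, $\Var(a)=1$, $b=-3a$ and $\eps=0$. The zeros are $2$ and $3/5$, and
$\tau=3$. Here the recursion can be checked by hand.

Suppose that $e=(3,2)'\widetilde a$, where
$\Var(\widetilde a)=\Cov(\widetilde a,a)=P$. Then
\begin{equation*}
e^-=\big(5\widetilde a+\tfrac12a,\;2\widetilde a+a\big)',\qquad
\nu=\tfrac52(2\widetilde a-a),\qquad\Var(\nu)=\tfrac{25}4 .
\end{equation*}
Since $\Pi\nu=0$, we get $e^+=(3,2)'\Pi a$, which has the same form as $e$. Therefore
\begin{equation*}
P^+=4P(1-P),\qquad\alpha=\frac{12P-1}5,\qquad\beta=\frac{8P-2}5 .
\end{equation*}
Six successive scans are shown below.

\begin{center}
\begin{tabular}{|ccc|}
\hline
$P$ & $\alpha$ & $\beta$ \\ \hline
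0.1000 & 0.040 & $-0.240$ \\
0.3600 & 0.664 & $\phantom{-}0.176$ \\
0.9216 & 2.012 & $\phantom{-}1.075$ \\
0.2890 & 0.494 & $\phantom{-}0.062$ \\
0.8219 & 1.773 & $\phantom{-}0.915$ \\
0.5854 & 1.205 & $\phantom{-}0.537$ \\ \hline
\end{tabular}
\end{center}

By Proposition \ref{stat}, $P$ averages $1/2$ along almost every orbit, while
$P_*=3/4$. The chaotic gains thus give, on average, two thirds of the error
covariance at $P_*$.

\subsubsection{The Quadratic Family at Positive Noise}

A model with an exact description at every noise level is
\begin{equation*}
\Phi=\begin{bmatrix}0&1\\0&0\end{bmatrix},\quad
\Gamma=\begin{bmatrix}0\\-2\end{bmatrix},\quad
H=\begin{bmatrix}1&0\end{bmatrix},\quad W=\Lambda=\eps=1,\quad Q=0,
\end{equation*}
with any $N>0$. It satisfies (A) and (B), and its zeros are $0$ and $2$.

After any update, the second component of the error is $-2\Pi\lambda$. Put
$P=\Var(\Pi\lambda)$. The next residual is $\lambda-2\Pi\lambda+n$. Its variance is
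$1+N$, and its covariance with $\lambda$ is $1-2P$. So the second component of the
next gain is $g=2(2P-1)/(1+N)$, and $P^+=1-(2P-1)^2/(1+N)$. Consequently, for every
initial covariance and every $k\ge2$,
\begin{equation*}
g_{k+1}=\mu-g_k^2,\qquad\mu=\frac2{1+N}.
\end{equation*}
As the measurement noise is reduced, the gain passes through the whole quadratic
family $0<\mu<2$. The steady state loses stability at $N=5/3$, and the
period-doubling cascade follows. By Jakobson's theorem \cite{Jak}, this map has an
absolutely continuous invariant probability measure for a set of $\mu$, and hence of
$N$, of positive Lebesgue measure.

\section{Summary and Conclusions}

Detectability and stabilizability do not make the Schmidt--Kalman recursion
converge, even with two states and one constant bias. Under (A) and (B), at small
noise, an all-pass delay of less than one sample guarantees global convergence. A
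delay of more than one sample produces chaos if only one zero lies on or outside
the unit circle. For the $\alpha$--$\beta$ tracker, the change occurs at
$\kappa=-1/2$.

A steady-state design that satisfies (A) can be checked in three stages.

\begin{enumerate}
\item Solve one ordinary Riccati equation for $V_\eps(\Lambda)$. If it is below
$\Lambda/2$, the running filter reaches the steady state.
\item If (B) holds and the bias dominates the noise, compute $\tau$ from the
eigenvalues of $\Phi_0$ and compare it with one.
\item If there is one real zero greater than one and the others are inside the unit
circle, the steady-state gain should not be taken as a description of the running
filter at small noise.
\end{enumerate}

Several questions remain open. We have not treated $\tau=1$, or $\tau>1$ with
several zeros on or outside the unit circle. We have not classified the
$\alpha$--$\beta$ tracker at moderate noise. At positive noise, Theorem \ref{chaos}
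shows that almost every orbit keeps oscillating, but it does not decide whether a
typical orbit is chaotic or tends to a cycle.

\section{Appendix: Stability of the Filter}

The following lemma holds whether or not the gains converge, and it requires
neither (A) nor (B). In particular, the chaotic trackers of Theorem \ref{ab} are
stable filters.

\begin{lemma}\label{stable}
Let $\eps>0$, let $(\Phi,H)$ be detectable, and let $(\Phi,Q)$ be controllable. Then
every admissible orbit of (\ref{rec}) is bounded, and every solution of
$d_{k+1}=(I-K_{k+1}H)\Phi d_k$ tends to zero exponentially.
\end{lemma}

\begin{proof}
The pair $(\Phi,H\Phi)$ is also detectable. Choose $\widehat K$ and a Euclidean norm
in which $(I-\widehat KH)\Phi$ has norm $\vartheta<1$. Since
$e^+=\Pi(e^--\widehat K\nu)$, the root mean square error satisfies
$\|e^+\|\le\vartheta\|e\|+c$ for a constant $c$. So $\Sigma_k$ is bounded. The gains
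are then bounded too, because $\Cov(\nu)\succeq\eps N$.

Let $M_k$ be the covariance of the part of the error that is uncorrelated with
$\lambda$. It is bounded, and it obeys the error recursion of the bias-free model
with the gains $K_k$. Let $r$ be the dimension of $x$, and let $\Psi_k$ be the
transition matrix of the equation for $d$ from time $k$ to time $k+r$. Then
\begin{equation*}
M_{k+r}=\Psi_kM_k\Psi_k'+B_k .
\end{equation*}
Here $B_k$ is the error covariance of some linear filter for the bias-free model,
$r$ steps after an exactly known state. It is at least the corresponding Kalman
error covariance. That covariance is independent of $k$, and it is positive definite
by controllability and $N\succ0$. So $B_k\succeq\delta I$ for some $\delta>0$.

Since $M_k$ is bounded, there is $\theta<1$ with
$\Psi_kM_k\Psi_k'\preceq\theta M_{k+r}$ for all $k$. Iterating from
$M_r\succeq\delta I$, the transition matrix from time $r$ to time $(i+1)r$ has norm
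$O(\theta^{i/2})$. The gains are bounded, so the same rate holds at the intermediate
times.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Aalto} A. Aalto, ``Spatial discretization error in Kalman filtering for
discrete-time infinite dimensional systems,'' arXiv:1406.7160.

\bibitem{AM} B. D. O. Anderson and J. B. Moore, \emph{Optimal Filtering},
Prentice-Hall, 1979.

\bibitem{AS} D. Angeli and E. D. Sontag, ``Monotone control systems,''
\emph{IEEE Trans. Automatic Control} 48 (2003), 1684--1698.

\bibitem{BSMK} J. H. Braslavsky, M. M. Seron, D. Q. Mayne and P. V. Kokotovi\'c,
``Limiting performance of optimal linear filters,'' \emph{Automatica} 35 (1999),
189--199.

\bibitem{CKB} J. Chandrasekar, I. S. Kim and D. S. Bernstein, ``Reduced-order
Kalman filtering for time-varying systems,'' \emph{Proc. IEEE Conference on
Decision and Control}, 2007.

\bibitem{Jak} M. V. Jakobson, ``Absolutely continuous invariant measures for
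one-parameter families of one-dimensional maps,'' \emph{Comm. Math. Phys.} 81
(1981), 39--88.

\bibitem{Jaz} A. H. Jazwinski, \emph{Stochastic Processes and Filtering Theory},
Academic Press, 1970.

\bibitem{Martin} N. F. G. Martin, ``On finite Blaschke products whose restrictions
to the unit circle are exact endomorphisms,'' \emph{Bull. London Math. Soc.} 15
(1983), 343--348.

\bibitem{MZ} M. Misiurewicz and P. Zgliczy\'nski, ``Topological entropy for
multidimensional perturbations of one-dimensional maps,'' \emph{Int. J.
Bifurcation and Chaos} 11 (2001), 1443--1446.

\bibitem{MR} P. Mookerjee and F. Reifler, ``Reduced state estimator for systems
with parametric inputs,'' \emph{IEEE Trans. Aerospace and Electronic Systems} 40
(2004), 446--461.

\bibitem{Nov} R. Y. Novoselov, S. M. Herman, S. M. Gadaleta and A. B. Poore,
``Mitigating the effects of residual biases with Schmidt--Kalman filtering,''
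\emph{Proc. International Conference on Information Fusion}, 2005.

\bibitem{Paf} R. Paffenroth, R. Novoselov, S. Danford, M. Teixeira, S. Chan and
A. Poore, ``Mitigation of biases using the Schmidt--Kalman filter,''
\emph{Proc. SPIE} 6699 (2007), 66990Q.

\bibitem{QD} L. Qiu and E. J. Davison, ``Performance limitations of non-minimum
phase systems in the servomechanism problem,'' \emph{Automatica} 29 (1993),
337--349.

\bibitem{Schmidt} S. F. Schmidt, ``Application of state-space methods to navigation
problems,'' \emph{Advances in Control Systems} 3 (1966), 293--340.

\bibitem{SGY} D. Serakos, J. E. Gray and H. Youssef, ``Topics in mitigating radar
bias,'' arXiv:0810.4326, 2008.

\bibitem{ZD} R. Zanetti and C. D'Souza, ``Recursive implementations of the
Schmidt--Kalman `consider' filter,'' \emph{J. Astronautical Sciences} 60 (2013),
672--685.

\end{thebibliography}

\end{document}
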